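# Lower Bounds for Planning Online Advertising with Gini Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lejeune and Turner plan guaranteed display advertising by minimizing Gini-based spread costs plus shortfall penalties. They solve their model by Dantzig-Wolfe decomposition accelerated with subgradient steps. We establish three limits on this approach. First, we construct instances with $14n+3$ audience segments on which their method, run in exact arithmetic from zero initial prices, solves $2^{n+1}$ master problems without coming within a prescribed factor $R$ of the optimum. The data are integers bounded by a polynomial in $n$, $R$, and the number of subgradient steps per master problem, so the method is not even pseudo-polynomial. No column is discarded, and ties may be broken arbitrarily. Second, the best master value attainable with $N$ basic solutions per campaign has normalized error $\Theta(1/N^2)$ in the worst case, however those solutions are generated. Third, a strongly polynomial algorithm for the Gini model would give one for all of linear programming.

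*Key words:* Online Advertising, Gini Index, Decomposition Method, Column Generation, Lower Bounds

## 1. Introduction

A publisher that sells guaranteed display advertising must divide its audience among campaigns, each of which expects an even share of the segments it targets. Lejeune and Turner (2019) measure evenness with the Gini coefficient. Once impressions have prices, each campaign's problem in their model can be solved by sorting. They build a decomposition method on this fact, and it reaches a 1% optimality gap about 60 times faster than CPLEX on their test instances. They prove no rate of convergence.

Our goal is to determine which guarantees could be added for (1) the method as it stands, (2) the method with any other rule for choosing prices, and (3) any exact algorithm for the model. Table 1 summarizes the answers.

| Scope | Result | Assumptions |
|---|---|---|
| The Lejeune-Turner method | Exponentially many master problems to reach any fixed approximation ratio, on polynomially bounded data (Theorem 1) | Exact arithmetic; zero initial prices; prices kept nonnegative |
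| Any price rule | Worst-case normalized error $\Theta(1/N^2)$ with $N$ columns per campaign (Theorem 2) | Basic columns; error measured by the master value |
| Any exact algorithm | As hard as general linear programming (Theorem 3) | Strongly polynomial reductions |

**Table 1** Summary of results

Theorem 1 is our main result. Its instances have small integer data and subproblems that are solved by sorting. From the third master problem on, the optimal plans and prices along the long run are unique. The slow convergence therefore cannot be blamed on large numbers, hard subproblems, or the solver's choice of prices.

Section 2 reviews related work. Section 3 states the model and the method, and Section 4 gives two properties of the spread cost. Section 5 presents the exponential example, and Section 6 presents the other two results. The theorems are proved in the appendices.

## 2. Background

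### 2.1. Advertising Background

The usual baseline for spreading impressions penalizes squared deviations from a proportional allocation (Bharadwaj et al. 2012). It is a flow problem with separable convex quadratic costs, so it can be solved in strongly polynomial time (Végh 2016). The Gini objective is not separable across segments. Lejeune and Turner (2019) handle it by writing each campaign's allocation as a mixture of simple allocations, which they call basic solutions. Our references to sections of their paper follow the manuscript of December 14, 2018.

### 2.2. Complexity Background

Dantzig-Wolfe decomposition (Dantzig and Wolfe 1960) is Kelley's (1960) cutting-plane method applied to the Lagrangian dual. An example usually credited to Nemirovski shows that Kelley's method can need exponentially many steps (see Nesterov 2004, §3.3.2). That example is not polyhedral, and it picks unfavorable points among many minimizers of the master.

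Klee and Minty (1972) give an exponential example for the simplex method. De Loera et al. (2020) give one for Wolfe's minimum-norm-point method, and Disser and Mosis (2026) connect the two methods. Both methods keep only a small working set, whereas our master reoptimizes over every column generated so far.

The closest result we know is that of Zhang and Sandholm (2024) on the double oracle algorithm, which also keeps everything it generates. They obtain exponential runs with unique equilibria and best responses in partially observable stochastic games. Their examples that keep a constant or inverse-polynomial gap in fully observable or tree-form games require adversarial tie-breaking. Like many lower-bound constructions, theirs and ours make the algorithm run a binary counter. Our counter must fit inside an explicit linear program of a prescribed form with small data, and it must survive the subgradient steps.

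Klein and Young (2015) bound the iterations of all Dantzig-Wolfe-type methods for general packing problems by showing that every good solution needs many columns. Theorem 2 follows that strategy and finds the exact order for the Gini model.

## 3. Model

### 3.1. Gini-Based Model

Segment $i\in I$ supplies $s_i>0$ impressions. Campaign $j\in J$ targets the segments $\Gamma(j)$, demands $d_j>0$ impressions, and has shortfall penalty $p_j>0$. Write $s(B)=\sum_{i\in B}s_i$ and $\hat s_j=s(\Gamma(j))$. The variable $x_{ij}$ is campaign $j$'s *share* of segment $i$, and is zero outside $\Gamma(j)$. The spread cost of an allocation is
$$\Phi_j(x)=\frac1{\hat s_j}\sum_{h,i\in\Gamma(j):\,h<i}s_hs_i|x_h-x_i|,$$
and the planning problem is
$$\text{(SG)}\qquad z^*=\min\Big\{\sum_j\big(\alpha\Phi_j(x_j)+p_jy_j\big):\ \sum_i s_ix_{ij}+y_j=d_j\ \ \forall j,\ \ \sum_jx_{ij}\le1\ \ \forall i,\ \ x,y\ge0\Big\}.$$

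Multiplying all supplies and demands by one constant, or $\alpha$ and all penalties by another, only changes units. This is also true of the method below. We therefore take $\alpha=1$ in all calculations.

### 3.2. The Lejeune-Turner Method

A *basic column* of campaign $j$ is given by a set $B\subseteq\Gamma(j)$. The *empty* column serves nothing. A nonempty column takes the share $d_j/s(B)$ of each segment in $B$, and $B=\Gamma(j)$ is the *full* column.

Given per-impression prices $\beta\ge0$, let $\bar\beta(B)=\sum_{i\in B}s_i\beta_i/s(B)$ and $W(\beta)=\sum_{i\in I}s_i\beta_i$. The cost of a column per unit of demand, including the payment for its impressions, is
$$\pi_j(\emptyset)=p_j,\qquad \pi_j(B)=\bar\beta(B)+1-\frac{s(B)}{\hat s_j}.\tag{1}$$
Theorem 1 of Lejeune and Turner shows that a column minimizing $\pi_j$ solves campaign $j$'s supply-relaxed subproblem and can be found by sorting. Hence
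$$z^{LB}(\beta)=\sum_jd_j\min_B\pi_j(B)-W(\beta)\le z^*.$$

The *master problem* has a pool of columns for each campaign. It chooses convex weights on each pool, subject to the supply constraints, to minimize the weighted sum of the columns' (SG) costs. By convexity, its value $z^{UB}$ is at least the cost of the plan it produces. A feasible master solution and a price vector $\beta\ge0$ are primal and dual optimal exactly when the following holds.

> **(CS)** Every column with positive weight minimizes $\pi_j$ within its pool, and every segment with positive price is sold out.

A *round* of the method solves the master, and then adds to each pool a column that is optimal at the master's prices. It next makes $K$ subgradient steps
$$\beta_i\leftarrow\max(0,\beta_i+\sigma g_i),\qquad g_i=\sum_jx_{ij}-1,\qquad \sigma=\frac{2\,(z^{UB}-z^{LB}(\beta))}{\sum_is_ig_i^2},\tag{2}$$
where $x$ consists of the columns just returned. After each step it solves the subproblems again and adds their columns. The method stops when $z^{UB}$ is within 1% of the best lower bound.

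Lejeune and Turner use $K=4$, and their simpler variant has $K=0$. Truncation at zero is needed for $z^{LB}$ to be a valid bound, and is explicit in their Appendix E.6.

They give two ways to start.

- The *all-shortfall start* (their §6.4) uses the empty columns.
- The *heuristic start* (their §6.3) visits the campaigns in order and gives each the share $d_j/\hat s_j$ of every targeted segment, as far as supply permits. It then distributes any leftover supply.

In either case the first master has one column per campaign, and we assume that it returns $\beta=0$. This is its only dual solution under the first start, and its only basic dual solution under the second.

## 4. Model Properties

The first property says that small price differences never justify uneven spreading.

**LEMMA 1.** *Suppose the prices on $\Gamma(j)$ differ pairwise by less than $1$. Then*
$$\Phi_j(x)+\sum_{i\in\Gamma(j)}s_i\beta_ix_i\ \ge\ \bar\beta(\Gamma(j))\sum_{i\in\Gamma(j)}s_ix_i,$$
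*with equality exactly when $x$ is constant on $\Gamma(j)$. In particular, the full column is strictly cheaper than every other nonempty column.*

*Proof.* The left side minus the right side equals
$$\frac1{\hat s_j}\sum_{h<i}s_hs_i\big(|x_h-x_i|+(\beta_h-\beta_i)(x_h-x_i)\big).$$
Each term is positive unless $x_h=x_i$. □

The second property adds a remainder term to the linearization for sorted allocations in Lejeune and Turner's Proposition EC.7. Number the segments of $\Gamma(j)$ in any order, and put
$$\gamma_i=\frac1{\hat s_j}\Big(\sum_{h<i}s_h-\sum_{h>i}s_h\Big)\in(-1,1).$$

**LEMMA 2.** $\displaystyle\Phi_j(x)=\sum_is_i\gamma_ix_i+\frac2{\hat s_j}\sum_{h<i}s_hs_i(x_h-x_i)^+.$

*Proof.* Substitute $|x_h-x_i|=(x_i-x_h)+2(x_h-x_i)^+$ and collect terms. □

## 5. Decomposition Method

**THEOREM 1.** *Let $n\ge1$, $R\ge2$, and $K\ge0$ be integers. There is an instance of (SG) with $14n+3$ segments, $28n+6$ campaigns, and $z^*>0$, whose data are positive integers bounded by a polynomial in $n$, $R$, and $K$, with the following properties. Run the method of §3.2 in exact arithmetic from either start, with zero initial prices, breaking all later ties arbitrarily. Then:*

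1. *In each of the first $2^{n+1}$ rounds, the master's plan costs at least $Rz^*$.*
2. *In rounds $3,\dots,2^{n+1}$, the master has a unique optimal plan and a unique optimal price vector.*

A round that adds no new column certifies optimality, so the method never needs more than $|J|2^{|I|}+1$ rounds. For instances with $|J|\le2|I|$, the worst-case number of rounds is therefore $2^{\Theta(|I|)}$.

### 5.1. Key Ideas

One campaign, the *lead*, targets a small oversubscribed segment $X$. A good plan has the lead drop $X$ and keep everything else. However, whenever the lead's subproblem drops $X$, it also drops those *test segments* $T_r$ whose prices are slightly above $1$. The master can give such a column only a tiny weight. It then adjusts the prices, and a different set of test segments becomes slightly too expensive.

Auxiliary campaigns control these adjustments. A partly served, evenly spread campaign forces the average price of its segments to equal its penalty. By Lemma 1, no other column of that campaign interferes while the prices stay close together. We can therefore impose linear equations on prices.

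We use the equations in two ways. Some make the test prices linear functions of variables $v_1,\dots,v_{2n}\ge0$. Others divide repeatedly by four, so that the master in effect minimizes $\sum_q4^{-q}v_q$, although no exponentially large or small number appears in the data. Each new column of the lead is a covering constraint on $v$, and the successive minimizers run through the states of a counter.

Finally, one large segment keeps the subgradient steps short. A *sweeper* campaign, listed first, takes all the supply in the heuristic start and so reduces that start to the other one.

### 5.2. The Instance

Let $m=2n$ and $[m]=\{1,\dots,m\}$. For $k=1,\dots,n$, define
$$E_{2k-1}=\{2,4,\dots,2k-2\}\cup\{2k-1\},\qquad E_{2k}=E_{2k-1}\cup\{2k\}.$$
Set
$$\phi=\frac1{12m},\quad \eta=\frac1{36m^2},\quad \xi=\frac{\phi}{4R-1},\quad \kappa=\frac{\xi}{200m^2},\quad S=2\cdot10^6(K+1)m^3.$$
Let $f_r=1-\eta$ for odd $r$, and $f_r=1$ for even $r$.

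There are three kinds of segments:

- Segment $0$, of size $s_0=S-m-1-\xi$.
- Segment $X$, of size $\xi$.
- The *unit segments*, of size $1$. These are $T_0,\dots,T_m$, and $V_r,H_r,H_{r,1},\dots,H_{r,4}$ for $r\in[m]$.

The total supply is $S+6m$. Table 2 lists the campaigns.

| Campaign | Targets | Demand | Penalty |
|---|---|---|---|
| Sweeper (listed first) | all segments | $S+6m$ | $\xi/(16S)$ |
| Lead | $0,X,T_0,\dots,T_m$ | $S/2$ | $(m+2)/S$ |
| Link $L_{r,l}$, $l=1,\dots,4$ | $H_r,H_{r,l}$ | $2\kappa\hat s_j$ | $1$ |
| Link $C_r$ | $H_{r,1},\dots,H_{r,4},V_r$, and $H_{r+1}$ if $r<m$ | $2\kappa\hat s_j$ | $1$ |
| Link $D_r$ | $T_r$, and $V_q$ for $q\in E_r$ | $2\kappa\hat s_j$ | $1$ |
| Link $D_0$ | $T_0,\dots,T_m$ | $2\kappa\hat s_j$ | $(m+\frac12)/(m+1)$ |
| Floor $F_r$ | $V_r$ | $\kappa$ | $f_r$ |
| Resident of $0$ | $0$ | $1$ | $2$ |
| Resident of $X$ | $X$ | $\xi$ | $4R$ |
| Resident of unit segment $i$ | $i$ | $1-\rho_i$ | $2$ |

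**Table 2** The campaigns, where $r$ ranges over $[m]$

Here $\rho_i$ is the room that the resident leaves for others. It equals $\kappa$ times the number of links targeting $i$, plus $\frac12$ if $i\in\{T_0,\dots,T_m\}$, plus $\kappa$ if $i=H_1$.

There are $7m+3$ segments and $14m+6$ campaigns. To obtain polynomially bounded integers, multiply the supplies and demands by $1/\kappa$, and multiply $\alpha$ and the penalties by $48(m+1)S/\xi$.

### 5.3. Solution Structure

For $A\subseteq[m]$, let $B(A)$ be the lead's column that omits exactly $X$ and the segments $T_r$ with $r\in A$. The column needed for a good plan is $B(\emptyset)$.

Let $\mathcal A$ consist of all unions of pairs $\{2k-1,2k\}$, each optionally extended by one odd element larger than all its other elements. Then
$$|\mathcal A|=2^n+\sum_{k=1}^n2^{k-1}=2^{n+1}-1.$$
Say that $A'$ *precedes* $A$ if the least element of $A'\triangle A$ belongs to $A'$. For $n=2$, this orders $\mathcal A$ as
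$$\{1,2,3,4\},\ \{1,2,3\},\ \{1,2\},\ \{1\},\ \{3,4\},\ \{3\},\ \emptyset.$$

The method generates the columns $B(A)$, $A\in\mathcal A$, in this order, one per round. Appendix A proves this by (1) establishing the combinatorics of the counter, (2) bounding the optimum and the subgradients, (3) solving each master in closed form, and (4) showing that the subproblems and subgradient steps advance the counter by exactly one state.

## 6. Extensions

### 6.1. Arbitrary Price Rules

A different price rule may avoid the example above, but it cannot avoid the limits of the columns themselves. Let $z_N$ be the least master value over all choices of pools that contain, for each campaign, the empty column and at most $N$ other basic columns. We measure errors against the scale $M=\sum_j(\alpha+p_j)\hat s_j$.

**THEOREM 2.** *For every $N\ge1$:*

1. *Every instance satisfies $z_N-z^*\le3000\,M/N^2$.*
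2. *Some instance with $4N+1$ segments satisfies $z^*\le M$ and $z_N-z^*\ge M/(22000N^2)$.*

Consider any method that starts from the empty columns and adds one basic column per campaign per iteration. By part 2, it needs $\Omega(\varepsilon^{-1/2})$ iterations in the worst case to bring $z^{UB}$ within a factor $1+\varepsilon$ of $z^*$.

By part 1, $O(\varepsilon^{-1/2})$ basic columns per campaign always suffice for additive error $\varepsilon M$, whatever the number of segments. The proof constructs these columns from an optimal plan, so it does not supply a price rule that finds them. Both parts are proved in Appendix B.

### 6.2. Arbitrary Exact Algorithms

The subproblems of (SG) are solved by sorting, and its constraints are those of a transportation problem. One might therefore hope for a strongly polynomial algorithm, as for the baseline model. Such an algorithm would settle the question for all linear programs.

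**THEOREM 3.** *If the optimal value of (SG) can be computed in strongly polynomial time, then linear programming can be solved in strongly polynomial time. Moreover, every nonempty rational polytope is affinely isomorphic to the set of optimal plans of some instance of (SG).*

The proof is in Appendix C. The second statement also shows that the uniqueness conjecture in Appendix B.2 of Lejeune and Turner cannot hold without a genericity assumption.

## 7. Conclusions

The Gini decomposition method has no polynomial or pseudo-polynomial worst-case guarantee, even for a crude approximation and with polynomially many subgradient steps per master problem. Changing the price rule cannot make the worst-case error of the master value decay faster than $1/N^2$. Exact optimization is as hard as general linear programming under strongly polynomial reductions.

These worst-case results are consistent with the good performance that Lejeune and Turner observe. Our exponential example needs exact arithmetic, since some optimal weights in its masters are exponentially small. Its penalties also differ by a polynomial factor. Theorem 1 does not cover stabilized masters or instances with equal penalties, and both cases are left for future work.

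# Appendices

## Appendix A: Proof of Theorem 1

We repeatedly use the following consequences of the definitions:
$$m\ge2,\qquad \phi=3m\eta\le\tfrac1{24},\qquad 4R\xi=\phi+\xi<\tfrac12,\qquad s_0\ge0.9S,\qquad \frac{m+2}{s_0}\le\frac\eta8.$$
Throughout, $\pi$ without a subscript refers to the lead.

### A.1. The Counter

For $A\in\mathcal A$ and $q\in[m]\setminus A$, let $A^q=(A\cap[q-1])\cup\{q\}$. This set precedes $A$. Define
$$Q=Q(A)=\{q\in[m]\setminus A:\ A^q\in\mathcal A\}.$$

**LEMMA EC.1.** *For every $A\in\mathcal A$:*

*(a) $E_r\cap Q=\emptyset$ exactly when $r\in A$. Also, $|E_r\cap Q|\le2$ for all $r$, and $E_q\cap Q=\{q\}$ for $q\in Q$.*

*(b) Suppose $A'\in\mathcal A$ precedes $A$. Then either $A'=A^q$ for some $q\in Q$, or $A'$ contains at least two indices $r$ with $E_r\cap Q\ne\emptyset$.*

*(c) For $k\in[m]$, the sum $\sum_{q\in Q}4^{-q}\,|\{r\in A^q:k\in E_r\}|$ equals $4^{-k}$ if $k\in Q$, and is at most $\frac79\,4^{-k}$ otherwise.*

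*Proof.* (a) If $A$ is a union of pairs, then $Q$ consists of the odd indices outside $A$. If $A$ ends in an unpaired index $2k-1$, then $Q$ consists of $2k$ and the odd indices below $2k-1$ that lie outside $A$. The set $E_r$ consists of all even indices up to $r$ and the odd member of $r$'s pair. The three claims follow in both cases.

(b) Let $q=\min(A'\triangle A)$, so that $q\in A'$. The family $\mathcal A$ is closed under taking initial segments. Hence $A^q=A'\cap[q]\in\mathcal A$, and $q\in Q$. If $A'\ne A^q$, let $r$ be the next element of $A'$ after $q$. Either $q$ is even, or $q$ is odd and $r=q+1$. In both cases $q$ belongs to $E_r$ as well as to $E_q$.

(c) If $k\in Q$, part (a) shows that the only contribution comes from $r=q=k$. Suppose $k\notin Q$. A contribution requires $k\le r\le q$ and $q>k$. The sum is therefore at most $4^{-k}\sum_{t\ge1}(t+1)4^{-t}=\frac79\,4^{-k}$. □

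### A.2. Preliminary Bounds

**LEMMA EC.2.** *We have $0<z^*\le\xi$ and $\sum_jp_jd_j\le18m$.*

*Proof.* Over the links, $\sum\hat s_j\le8m+6m+(m+1)^2\le10m^2$. The links and floors thus have total demand at most $21m^2\kappa\le\xi/8$, and their penalties are at most $1$. The sweeper has $p_jd_j\le\xi/8$.

Serve every resident fully, give the lead the share $\frac12$ of each of its segments except $X$, and serve nobody else. This plan is feasible. The lead has spread cost at most $\xi/2$ and shortfall cost at most $\xi/4$, so $z^*\le\xi$. A plan of cost zero would give all of $X$ to its resident and half of $X$ to the lead, so $z^*>0$.

Finally, $\sum_jp_jd_j\le2(7m+1)+2+\frac12+\frac{m+2}2+\frac\xi4\le18m$. □

**LEMMA EC.3.** *At any prices $\beta\ge0$, the subproblems have the following properties.*

*(a) Every column of the sweeper other than the full and empty ones is strictly worse than the empty one. If $W(\beta)>\xi/8$, so is the full column.*

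*(b) The lead returns the empty column or a column containing segment $0$.*

*(c) We have $-1\le g_i\le2$ for all $i$. If the sweeper returns its full column, then $g_0\ge\frac12$. Otherwise $g_0\le-\frac13$.*

*Proof.* (a) Every segment has size at least $\xi$. By (1), a nonempty column that is not full costs at least $\xi/(S+6m)$, which exceeds the sweeper's penalty. The full column costs $W(\beta)/(S+6m)$.

(b) A nonempty column without segment $0$ costs at least $s_0/S$, which exceeds the lead's penalty.

(c) On any segment, the sweeper and the resident each take a share of at most $1$. The lead takes at most $S/(2s_0)<0.6$, and the links and floors together take at most $\xi/8$. This bounds $g_i$.

If the sweeper returns its full column, then $W(\beta)\le\xi/8$. The lead's full column then beats its empty column, so the lead takes at least half of segment $0$. If the sweeper returns its empty column, then $g_0\le0.6+1/s_0-1\le-\frac13$. □

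### A.3. The Master Problem

For $v\in\mathbb R^m$, write $v(E)=\sum_{q\in E}v_q$ and $t_r=\sum_{q=r}^m4^{r-q-1}(f_q+v_q-1)$. Define prices $\beta(v)$ by
$$\begin{gathered}
\beta_0=0,\qquad \beta_X=4R,\qquad \beta_{V_r}=f_r+v_r,\qquad \beta_{H_r}=1+t_r,\qquad \beta_{H_{r,l}}=1-t_r,\\
\beta_{T_r}=1+\eta-v(E_r)\quad(r\in[m]),\qquad \beta_{T_0}=\tfrac12-m\eta+\sum_{r=1}^mv(E_r).
\end{gathered}\tag{3}$$

These are exactly the vectors with $\beta_0=0$ and $\beta_X=4R$ at which every link's average price equals its penalty. To see this, use the prices of $V_r$ and $H_r$ to define $v_r$ and $t_r$, and set $t_{m+1}=0$.

- The equation for $L_{r,l}$ gives $\beta_{H_{r,l}}=1-t_r$.
- The equation for $C_r$ then reads $4t_r=f_r+v_r-1+t_{r+1}$.
- The equation for $D_r$ gives $\beta_{T_r}$, because $E_r$ has exactly one odd element.
- The equation for $D_0$ gives $\beta_{T_0}$.

At $\beta(v)$, the lead's full column costs
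$$\tau=\frac{\phi+\xi+m+\frac12}{S}.$$
This does not depend on $v$, and it is less than the lead's penalty.

Let $A'\subseteq[m]$ be nonempty, and let $e=e(A')=|A'|+\xi$. The segments omitted by $B(A')$ have total size $e$ and total price $e+\phi+|A'|\eta-\sum_{r\in A'}v(E_r)$. Substituting into (1) gives
$$(S-e)\big(\pi(B(A'))-\tau\big)=\sum_{r\in A'}v(E_r)-c(A'),\qquad c(A')=\phi+|A'|\eta+e\Big(\frac eS-\tau\Big).\tag{4}$$
Since $e\le2|A'|$ and $|e/S-\tau|\le\eta/4$, we have
$$\phi\le c(A')\le\tfrac32\phi.\tag{5}$$

For $A\in\mathcal A$, let $\beta^A=\beta(v)$, where $v_q=c(A^q)$ for $q\in Q(A)$ and $v_q=0$ otherwise. By Lemma EC.1(a) and (5), $v(E_r)=0$ for $r\in A$, and $\phi\le v(E_r)\le3\phi$ for $r\notin A$. Also $|t_r|\le\phi/2$. It follows that
$$\begin{gathered}
\beta^A_{T_r}=1+\eta\ \text{ for } r\in A,\qquad \beta^A_{T_r}\le1-\eta\ \text{ for } r\in\{0,\dots,m\}\setminus A,\\
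\tfrac13\le\beta^A_i\le\tfrac{17}{16}\ \text{ for every unit segment } i.
\end{gathered}\tag{6}$$

**DEFINITION EC.1.** The pools are at *stage $A$* if all columns are basic, every pool contains its empty and full columns, and the lead's other columns are exactly the $B(A')$ with $A'\in\mathcal A$ preceding $A$. The other campaigns may have any additional basic columns.

**PROPOSITION EC.1.** *At stage $A$, the master's unique optimal price vector is $\beta^A$. Its optimal plan is also unique, and costs at least $R\xi$.*

*Proof.* **(A feasible solution.)** Put
$$\mu_r=\kappa4^{-r},\qquad \nu_r=\sum_{q\in Q:\,r\in A^q}\mu_q,\qquad \omega=\sum_{q\in Q}\mu_q\frac{e(A^q)}S.$$
All these numbers lie in $[0,\kappa/3)$.

For $q\in Q$, give the lead's column $B(A^q)$ the weight $2\mu_q(1-e(A^q)/S)$. It then contributes the share $\mu_q$ on its segments. Put the remaining weight, which is positive, on the full column. The lead's shares are
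$$\tfrac12+\omega\ \text{ on } 0\text{ and }T_0,\qquad \tfrac12+\omega-\nu_r\ \text{ on } T_r,\qquad \tfrac12+\omega-\sum_{q\in Q}\mu_q\ \text{ on } X.$$

Let each link and floor mix its full and empty columns to obtain the following constant share.

| $L_{r,l}$ | $C_r$ | $D_r$ | $D_0$ | $F_k$ |
|---|---|---|---|---|
| $\kappa+\mu_r$ | $\kappa-\mu_r$ | $\kappa+\nu_r$ | $\kappa-\omega$ | $\mu_k-\sum_{r:\,k\in E_r}\nu_r$ |

Every link's share lies strictly between $0$ and $2\kappa$, so both of its columns have positive weight. By Lemma EC.1(c), the share of $F_k$ is zero for $k\in Q$ and lies strictly between $0$ and $\kappa$ otherwise.

The sweeper receives nothing. The resident of $X$ receives the rest of $X$, a share strictly between $0$ and $\frac34$. All other residents are fully served.

Segment $0$ has slack, and $X$ is sold out. Each unit segment is also sold out, because its total allocation minus $1$ is zero:

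| Segment | Total allocation minus $1$ |
|---|---|
| $H_1$ | $4\mu_1-\kappa$ |
| $H_r$, $r\ge2$ | $4\mu_r-\mu_{r-1}$ |
| $H_{r,l}$ | $\mu_r-\mu_r$ |
| $T_0$ | $\omega-\omega$ |
| $T_r$, $r\ge1$ | $(\omega-\nu_r)+\nu_r-\omega$ |
| $V_k$ | $-\mu_k+\sum_{r:\,k\in E_r}\nu_r+(\text{share of }F_k)$ |

**(Optimality.)** We check the column conditions of (CS) at $\beta^A$.

- For each link, the full and empty columns tie. Every other column is strictly worse, by (6) and Lemma 1.
- The floor $F_k$ is indifferent for $k\notin Q$, and strictly prefers its empty column for $k\in Q$.
- The resident of $X$ is indifferent. The other residents strictly prefer their full columns.
- The sweeper strictly prefers its empty column, by Lemma EC.3(a).

It remains to check the lead. For $q\in Q$, Lemma EC.1(a) gives $\sum_{r\in A^q}v(E_r)=v_q=c(A^q)$. By (4), $B(A^q)$ ties with the full column. For any other $A'\in\mathcal A$ preceding $A$, Lemma EC.1(b) and (5) give
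$$\sum_{r\in A'}v(E_r)\ge2\phi>c(A').$$
So $B(A')$ is strictly worse than the full column, as is the empty column. Thus (CS) holds.

**(Unique prices.)** Any optimal price vector satisfies (CS) with the solution above. This forces $\beta_0=0$, $\beta_X=4R$, and all the link equations, so the vector has the form $\beta(v)$. The partly served floors force $v_k=0$ for $k\notin Q$. For $q\in Q$, the tie between $B(A^q)$ and the full column then forces $v_q=c(A^q)$, by (4) and Lemma EC.1(a).

**(Unique plan.)** Any optimal solution satisfies (CS) with $\beta^A$. It therefore sells out every segment except $0$, and uses only the cheapest columns identified above. Let $\mu'_q$ be the share contributed by $B(A^q)$, and define $\nu'_r$ and $\omega'$ from $\mu'$ as before.

The supply equations of the segments $H_r$ and $H_{r,l}$, taken for increasing $r$, force the shares $\kappa+\mu_r$ for $L_{r,l}$ and $\kappa-\mu_r$ for $C_r$. Those of $T_0$ and $T_r$ force the shares $\kappa-\omega'$ for $D_0$ and $\kappa+\nu'_r$ for $D_r$. For $q\in Q$, Lemma EC.1(a) reduces the equation of $V_q$ to $\mu'_q=\mu_q$. The remaining equations determine the shares of the floors and of the resident of $X$.

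**(Cost.)** The resident of $X$ is short by at least $\xi/4$ impressions, which costs at least $R\xi$. □

### A.4. Subproblems and Subgradient Steps

**LEMMA EC.4.** *At $\beta^A$, the lead returns $B(A)$. At any $\beta\ge0$ with $\|\beta-\beta^A\|_\infty\le\eta/8$, it returns $B(A)$ or the empty column.*

*Proof.* By Lemma EC.3(b), the only nonempty columns we need to compare are those containing segment $0$. For such a column $B$ and a targeted segment $i\notin B$, (1) gives
$$\pi(B\cup\{i\})-\pi(B)=\frac{s_i}{s(B)+s_i}\Big(\beta_i-\bar\beta(B)-\frac{s(B)+s_i}S\Big).$$
We have $0\le\bar\beta(B)\le\eta/8+(m+1)/s_0\le\eta/4$ and $1-\eta/4\le(s(B)+s_i)/S\le1$. Adding $i$ therefore strictly lowers the cost if $\beta_i<1-\eta/4$, and strictly raises it if $\beta_i>1+\eta/4$.

By (6) and $\beta^A_X=4R$, the unique best column containing segment $0$ is $B(A)$. At $\beta^A$ its cost is at most $\tau$, so it also beats the empty column. □

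**LEMMA EC.5.** *If the master of a round returns the prices $0$ or $\beta^A$, then every price stays within $\eta/8$ of its starting value throughout the round.*

*Proof.* The heuristic start gives the sweeper its full column and everyone else the empty column. So both initial plans cost at most $\sum_jp_jd_j$. The master value never increases, so $z^*\le z^{UB}\le18m$. Also $-W(\beta)\le z^{LB}(\beta)\le z^*$. Hence
$$0\le\sigma\le\frac{2\,(18m+W(\beta))}{s_0g_0^2}.\tag{7}$$

We show by induction that after $k\le K$ steps, every price has moved by at most $5120km/S$, and $s_0\beta_0\le100m$. This proves the lemma, because $5120Km/S<\eta/8$. Both claims hold for $k=0$.

Suppose they hold before a step. By (6), the segments other than $0$ contribute at most $10m$ to $W(\beta)$, so $W(\beta)\le110m$. Since $|g_0|\ge\frac13$ and $s_0\ge0.9S$, (7) gives $\sigma\le2560m/S$. Since $|g_i|\le2$, each price moves by at most $5120m/S$.

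The price $\beta_0$ rises only when the sweeper returns its full column. In that case $W(\beta)\le1$ and $g_0\ge\frac12$, by Lemma EC.3. By (7), the new value of $s_0\beta_0$ is at most $1+2(18m+1)/g_0\le100m$. □

### A.5. Completing the Proof

In round 1, every campaign returns its full column at $\beta=0$. By Lemmas EC.5 and 1, only full and empty columns are returned during that round. Under the all-shortfall start, the pools are then at stage $[m]$, the first stage.

Under the heuristic start, only the sweeper's empty column could still be missing. There are two cases.

**Case $K\ge1$.** At $\beta=0$ the sweeper takes every segment, so $0\le g_i\le2$ for all $i$. Also $z^{LB}(0)=0$, and $z^{UB}\ge2$ because the resident of segment $0$ is unserved. After the first subgradient step,
$$W(\beta)=\sigma\sum_is_ig_i\ \ge\ \frac\sigma2\sum_is_ig_i^2=z^{UB}\ge2.$$
By Lemma EC.3(a), the sweeper returns its empty column. The pools reach stage $[m]$ after round 1.

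**Case $K=0$.** In round 2 the sweeper has only its full column, so the initial plan is the only feasible one. The resident of segment $0$ is unserved although its full column is in the pool. By (CS), every optimal price vector has $\beta_0\ge2$. The sweeper and the lead both return their empty columns, and the pools reach stage $[m]$ after round 2.

In these opening rounds the resident of $X$ is unserved, so the plan costs at least $4R\xi\ge Rz^*$.

Now consider a round that begins at stage $A$. By Proposition EC.1 and Lemma EC.2, its master has unique prices $\beta^A$ and a unique plan, which costs at least $R\xi\ge Rz^*$. By Lemmas EC.4 and EC.5, the round adds exactly one new column for the lead, namely $B(A)$. If $A\ne\emptyset$, the pools are then at the next stage.

The stopping rule cannot be met in any of these rounds, since $z^{UB}\ge2z^*$, $z^{LB}\le z^*$, and $z^*>0$. There are $2^{n+1}-1$ stages and one or two opening rounds. This proves both parts of Theorem 1. □

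## Appendix B: Proof of Theorem 2

For one campaign, a mixture of basic columns is a representation $x=\sum_B\mu_B\mathbf 1_B$ with $\mu\ge0$ and $\sum_is_ix_i\le d_j$. A nonempty column $B$ has weight $\mu_Bs(B)/d_j$, and the empty column has the remaining weight. The master charges the shortfall cost of $x$ plus the *spread charge*
$$\sum_B\mu_B\Phi_j(\mathbf 1_B)=\sum_is_ix_i-\frac1{\hat s_j}\sum_B\mu_Bs(B)^2.\tag{8}$$
If the sets are nested, the spread charge equals $\Phi_j(x)$.

### B.1. Upper Bound

We start from many nested sets with equal small coefficients, and repeatedly double the coefficients while halving the number of sets. This pattern is familiar from bitwise rounding in discrepancy theory (Lovász et al. 1986).

If $N<11$, use only the empty columns, whose error is at most $\sum_jp_j\hat s_j\le M$. Otherwise let $k=2^a$ be the largest power of two with $11k\le N$.

Fix an optimal plan and a campaign, and drop the index $j$. Round its allocation $x\in[0,1]^{\Gamma(j)}$ down to multiples of $k^{-2}$, obtaining $x'$. The shortfall rises by at most $\hat s/k^2$, and
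$$\Phi(x')\le\Phi(x)+\Phi(x-x')\le\Phi(x)+\frac{\hat s}{2k^2}.$$
Represent $x'$ by its $k^2$ nested level sets, allowing repeated and empty sets, each with coefficient $k^{-2}$. Call these sets *active*.

We perform stages $t=a,a-1,\dots,1$. At the start of stage $t$, the active sets are nested, each has coefficient $\mu=2^{-t}/k$, and there are at most $1/\mu$ of them. Divide $[0,\hat s]$ into $b_t=\lceil k2^{-t/2}\rceil$ equal intervals, and group the active sets by the interval containing their size.

In a nonempty group with an even number of sets, first *retire* the largest set, keeping its coefficient. Write the remaining sets of the group as $B_0\subseteq B_1\subseteq\dots\subseteq B_{2g}$. Replace them by

- the retired set $B_0\cup\bigcup_{l=1}^g(B_{2l}\setminus B_{2l-1})$, with coefficient $\mu$; and
- the active sets $B_1,B_3,\dots,B_{2g-1}$, each with coefficient $2\mu$.

The union is disjoint, so the represented vector is unchanged. The new active sets satisfy the conditions for the next stage.

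Put $\delta_l=s(B_{2l})-s(B_{2l-1})$ and $\delta=\sum_l\delta_l\le\hat s/b_t$. The replacement lowers $\sum_B\mu_Bs(B)^2$ by
$$\mu\Big(\sum_l\delta_l\big(s(B_{2l})+s(B_{2l-1})-2s(B_0)\big)-\delta^2\Big)\le2\mu\Big(\frac{\hat s}{b_t}\Big)^2.$$
By (8), stage $t$ raises the spread charge by at most $2\mu\hat s/b_t\le2\cdot2^{-t/2}\hat s/k^2$. It retires at most $2b_t\le4k2^{-t/2}$ sets.

Since $\sum_{t\ge1}2^{-t/2}<2.5$, all stages together raise the charge by at most $5\hat s/k^2$ and retire at most $10k$ sets. At most $k$ active sets remain, so we use at most $11k\le N$ sets.

Do this for every campaign. The supply constraints still hold because $x'\le x$. Since $k>N/22$,
$$z_N-z^*\le\frac{6M}{k^2}\le\frac{3000M}{N^2}.\qquad\square$$

### B.2. Lower Bound

Let $k=4N$. Take segments $1,\dots,k$ of size $1$ and a segment $k+1$ of size $k$, and put $u_i=i/(k+1)$. A lead campaign targets all segments, with demand $2k$ and penalty $2$. Each segment $i\le k$ also has a resident campaign that targets only it, with demand $1-u_i$ and penalty $4$. Then $M=11k$. Serving only the residents shows that $z^*\le4k$.

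Let $\beta_i=2-\gamma_i\in(1,3)$, with $\gamma$ as in Lemma 2 for the lead. For a set $B$ of segments, define
$$\operatorname{inv}(B)=\sum_{h<i,\ h\in B,\ i\notin B}s_hs_i.$$

Take a master solution attaining $z_N$, in which the lead receives $x=\sum_B\mu_B\mathbf 1_B$. By Lemma 2, its value is at least
$$4k-\sum_is_i\beta_ix_i+\frac1k\sum_B\mu_B\operatorname{inv}(B)+4\sum_is_i(x_i-u_i)^+.$$
The plan that gives $u$ to the lead and serves all residents costs $4k-\sum_is_i\beta_iu_i$, which is at least $z^*$. Therefore
$$\Delta:=z_N-z^*\ \ge\ \frac1k\sum_B\mu_B\operatorname{inv}(B)+\sum_is_i|x_i-u_i|.\tag{9}$$

If $k+1\notin B$, then $|B|\le\operatorname{inv}(B)/k$. If $k+1\in B$, let $B^*$ consist of the $|B|$ largest indices. The sets $B\setminus B^*$ and $B^*\setminus B$ have equal cardinality, and every element of the first is smaller than every element of the second. Hence $|B\triangle B^*|\le2\sqrt{\operatorname{inv}(B)}$.

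Put $\tilde x=\sum_{B\ni k+1}\mu_B\mathbf 1_{B^*}$. The coefficients in this sum add up to $x_{k+1}\le1$. By (9) and the Cauchy-Schwarz inequality,
$$\sum_{i\le k}|\tilde x_i-u_i|\le\Delta+2\sqrt{k\Delta}.\tag{10}$$

Each set $B^*$ separates at most one of the $2N$ pairs $\{1,2\},\dots,\{k-1,k\}$. So $\tilde x$ is constant on at least $N$ of these pairs, and each such pair contributes at least $1/(k+1)$ to the left side of (10). That side is thus at least $N/(4N+1)\ge\frac15$.

If $\Delta<1/(125k)$, the right side of (10) would be less than $\frac15$. Consequently
$$\Delta\ge\frac1{125k}=\frac{M}{22000N^2}.\qquad\square$$

## Appendix C: Proof of Theorem 3

De Loera et al. (2020) show that linear programming reduces, in strongly polynomial time, to deciding whether the origin lies in the convex hull of given rational points. It therefore suffices to decide whether a polytope
$$P=\Big\{\zeta\in\mathbb R^n_{\ge0}:\ \sum_{k=1}^na_{rk}\zeta_k=b_r\ \text{ for all rows } r\Big\}$$
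is nonempty, where the first equation is $\sum_k\zeta_k=1$. By passing to suitably scaled slack variables, every nonempty rational polytope is also affinely isomorphic to one of this form.

Adding multiples of the first equation to the others makes every $a_{rk}$ positive. We may assume $b_r\le\sum_ka_{rk}$, since otherwise $P$ is empty.

**(Segments and prices.)** For each row $r$, create a segment $(r,k)$ of size $s_{rk}=a_{rk}$ for each $k\le n$, and a segment $(r,n+1)$ of size $s_{r,n+1}=4\sum_ka_{rk}$. Order the segments of each row by $k$, define $\gamma_{rk}$ within that row as in Lemma 2, and set $\beta_{rk}=1-\gamma_{rk}$. Then $\frac85<\beta_{rk}<2$ for $k\le n$, and $\beta_{r,n+1}=\frac45$.

**(Campaigns.)** Put $u_k=k/(n+1)$, and create three kinds of campaigns.

- For each $r$ and each $k\le n$, a resident targets only $(r,k)$. It has demand $(1-u_k)s_{rk}$ and penalty $3$.
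- For each $r$, a row campaign targets all segments of row $r$. It has penalty $2$ and the positive demand $\sum_{k\le n+1}s_{rk}u_k-b_r/(n+1)$.
- For each $k\le n$, a variable campaign targets $(r,k)$ for all $r$. It has demand $\hat s_j/(n+1)$ and penalty $\bar\beta(\Gamma(j))$.

**(Plans that attain the Lagrangian bound.)** All prices are positive. A feasible plan therefore costs exactly $z^{LB}(\beta)$ if and only if it sells out every segment and solves every supply-relaxed subproblem at $\beta$. The subproblem solutions are as follows.

- A resident is fully served, because its price is below its penalty.
- By Lemma 1, variable campaign $k$ takes any constant share. We write this share as $\zeta_k/(n+1)$, with $\zeta_k\in[0,1]$.
- By Lemma 2, a row campaign's subproblem objective equals $d_j+y_j+\frac2{\hat s_j}\sum_{h<i}s_hs_i(x_h-x_i)^+$. It is minimized exactly when the campaign is fully served and its shares are nondecreasing in $k$.

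Selling out every segment forces row campaign $r$ to take the share $(k-\zeta_k)/(n+1)$ of $(r,k)$ for $k\le n$, and all of $(r,n+1)$. These shares are nonnegative and nondecreasing for every $\zeta\in[0,1]^n$. They meet the campaign's demand exactly when $\sum_ka_{rk}\zeta_k=b_r$.

The plans of cost $z^{LB}(\beta)$ are thus in affine bijection with $P$. In particular, $z^*=z^{LB}(\beta)$ if and only if $P$ is nonempty, and in that case these are all the optimal plans. The instance and $z^{LB}(\beta)$ are computed with a number of arithmetic operations polynomial in the dimensions of $(a_{rk})$, on numbers of polynomial bit length. This proves both statements. □
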